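# Universality classes of logarithmic REM: limit laws, basins of attraction and freezing for circulant correlation matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the limits of the generating function $g_\beta$, which at zero temperature is the law of the extremum, for translation invariant Gaussian Random Energy Models (REM) on a discrete torus of any dimension. We assume only that the covariance converges to a logarithmic kernel, mode by mode and uniformly away from the diagonal. Every subsequential limit then belongs to a family with one parameter $b\in[0,1]$. For $b>0$ it is a Gumbel law shifted by the logarithm of the multiplicative chaos of parameter $b$; for $b=0$ it is, after rescaling, a pure Gumbel law. For the circular kernel the possible laws are, up to affine maps, those of $G+b^2G'$ with $G,G'$ independent Gumbel variables. The Fyodorov–Bouchaud law is reached exactly when the variance tends to its least possible value $\pi^2/3$. If the covariance also decreases with distance, up to errors small compared with the logarithm, we determine all basins of attraction and prove freezing at an explicit temperature. In particular, the strong universality conjecture of Fyodorov, Le Doussal and Rosso holds for every non-increasing $1/k$ spectrum.

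## 1. Introduction

A logarithmic REM consists of $M$ Gaussian energies whose covariance decays like the logarithm of a distance. Its partition function $Z$ is usually studied through $g_\beta(y)=\mathbb E\exp(-e^{\beta y}Z)$. Carpentier and Le Doussal [1] predicted that the shape of this function freezes below a critical temperature. Fyodorov and Bouchaud (FB) [2] computed it for points on a circle, and were led to a sum of two independent Gumbel variables as the law of the extremum.

Fyodorov, Le Doussal and Rosso (FLR) [3] treated the interval and found the duality $\beta\to1/\beta$. In their Section 6.2 they also posed a general problem. Given a sequence of correlation matrices, which universality classes can appear, and what are their basins of attraction? They distinguished classes defined by the extremum from classes defined by all temperatures. For circulant matrices they conjectured that the FB class is reached whenever $\lambda_0=0$ and the eigenvalues satisfy $\lambda_k\approx M/k$ for $0<k\ll M$.

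Much has since been proved. The formulae for the circle and the interval are theorems of Remy [4] and of Remy and Zhu [5]. Convergence of the maximum and freezing are known for $\star$-scale invariant fields [6, 7] and for the planar discrete free field [8, 9]; see [10] for mollified fields. Ding, Roy and Zeitouni [11] proved convergence of the maximum for a general class which contains the FB matrix, and [12] extends this to random environments. Besides convergence away from the diagonal, [11] requires the covariance to be logarithmic up to a bounded error on every scale, and to converge on the lattice scale. Subcritical random shifts are known for models with a prescribed variance profile [13, 14]. These results give sufficient conditions for one particular limit, and they rest on control of all scales.

Our aim is to solve the problem of FLR for circulant matrices with a logarithmic continuum limit. Theorem 1 lists all the classes, with no hypothesis on small scales. Theorem 3 gives a necessary and sufficient condition for each class, under a weak monotonicity assumption. Unlike [11], we need translation invariance, and we do not compute the centring constants.

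The method is to classify the possible limits directly. In this it follows the invariance arguments of [9, 15, 16], though the tools differ. We show that the intensity of the extreme points solves a heat equation, so that it is a mixture of multiplicative chaoses. Translation invariance reduces conditioning on the position of the maximum to conditioning on a convex set, and this excludes proper mixtures.

## 2. Model and results

### 2.1 Circulant models

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$, let $|x|$ be the distance to the origin, and let $\Gamma_N\subset\mathbb T$ be the grid of mesh $1/N$, with $M=N^d$ points. Let $V_N$ be a centred Gaussian field on $\Gamma_N$ with covariance $C_N(x-x')$. The eigenvalues of this matrix are $\lambda_k=M\hat C_N(k)$, where $\hat C_N(k)=M^{-1}\sum_xC_N(x)e^{-2\pi ik\cdot x}$.

An even kernel $C$ on $\mathbb T$ is called *logarithmic* if $\hat C\ge0$ and, for some $\delta>0$,

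$$\hat C(k)=\frac{2d}{|S^{d-1}|}\,|k|^{-d}+O(|k|^{-d-\delta}).\tag{1}$$

Then $C(x)=2d\ln(1/|x|)$ plus a continuous function. The *circular kernel* is $C(x)=-2\ln|2\sin\pi x|$, with $d=1$. Our standing assumptions are that, for a logarithmic kernel $C$:

- **(H1)** $\hat C_N(k)\to\hat C(k)$ for each $k\in\mathbb Z^d$.
- **(H2)** $\max_{|x|\ge r}|C_N(x)-C(x)|\to0$ for each $r>0$.

Fix $\beta\in(0,\infty]$. Take independent standard Gumbel variables $G_x$, independent of $V_N$, and put

$$H_N(x)=V_N(x)+G_x/\beta,\qquad Y_N=\max_{\Gamma_N}H_N.\tag{2}$$

For $\beta=\infty$, $Y_N$ is the maximum of $V_N$. A *test function* is a continuous map $h:\mathbb T\to[-\infty,\infty)$. For $\beta<\infty$,

$$\mathbb P\big(\max(H_N+h)\le m\big)=\mathbb E\exp\Big(-\sum_xe^{\beta(V_N(x)+h(x)-m)}\Big).\tag{3}$$

Thus $g_\beta(y)=\mathbb P(Y_N\le-y)$. We have changed $V$ into $-V$ with respect to [3], which does not affect any law.

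### 2.2 The universality classes

Let $V$ be the Gaussian field of covariance $C$, and let $V_\epsilon$ be its convolution with a fixed smooth mollifier at scale $\epsilon$. For $0<b\le1$ the multiplicative chaos is $\mu_b=\lim_{\epsilon\to0}\epsilon^{db^2}e^{bV_\epsilon}dx$, with an extra factor $\sqrt{\ln(1/\epsilon)}$ when $b=1$.

The sequence of models is *of class* $b\in(0,1]$, at inverse temperature $\beta$, if there are constants $m_N$ such that for every test function

$$\mathbb P\big(\max(H_N-m_N+h)\le0\big)\longrightarrow\mathbb E\exp\Big(-\int e^{bh}\,d\mu_b\Big).\tag{4}$$

In particular $Y_N-m_N$ then converges in law to $b^{-1}(G+\ln\mu_b(\mathbb T))$, where $G$ is an independent Gumbel variable.

The sequence is *of class* $0$ if there are $m_N$ and $s_N\to\infty$ such that the probability in (4), with $(H_N-m_N)/s_N$ in place of $H_N-m_N$, tends to $\exp(-\int e^h\,dx)$.

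**Theorem 1.** *Assume (H1) and (H2), and fix $\beta\in(0,\infty]$. Every subsequence has a further subsequence which is of class $b$ for exactly one $b\in[0,1]$. Moreover $b\le\beta$, and $b=0$ if and only if $\operatorname{Var}Y_N\to\infty$ along this further subsequence.*

On the circle this gives a list of the same kind as the Fisher–Tippett theorem.

**Corollary 2.** *Assume (H1) and (H2) with the circular kernel. Let $G,G'$ be independent standard Gumbel variables.*

*(a) Every non-degenerate subsequential limit of $(Y_N-m_N)/s_N$, with $s_N>0$, is an increasing affine image of $G+b^2G'$ for some $b\in[0,1]$.*

*(b) One has $\liminf\operatorname{Var}Y_N\ge\pi^2/3$. For $b\in(0,1]$, the centred variable $Y_N$ converges in law to the centred variable $G/b+bG'$ if and only if $\operatorname{Var}Y_N\to\frac{\pi^2}6(b^2+b^{-2})$.*

The FB law is the case $b=1$.

### 2.3 Basins of attraction

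Fix $A$ such that $2d\ln(A/|x|)\ge\max(C(x),1)$ for all $x\ne0$, and set

$$L_N(x)=2d\ln\frac{A}{\max(|x|,1/N)},\qquad \frac1{\beta_c(N)^2}=\max_{x\in\Gamma_N}\frac{C_N(x)}{L_N(x)}.\tag{5}$$

By (H2), $\limsup\beta_c(N)\le1$. The monotonicity assumption is:

- **(M)** For each $\epsilon>0$ there is $A_\epsilon$ such that $C_N(x)\ge C_N(x')-\epsilon L_N(x')-A_\epsilon$ for all $N$ and all $|x|\le|x'|$.

**Theorem 3.** *Assume (H1), (H2) and (M). The sequence is of class $b\in[0,1]$ at inverse temperature $\beta$ if and only if $\min(\beta,\beta_c(N))\to b$.*

Formula (5) is the analogue of the initial slope of the concave hull in the generalized REM [17]. If $\beta_c(N)\to\beta_c>0$, the limiting shape of $g_\beta$ is the same for all $\beta\ge\beta_c$, which is the freezing scenario. For a given kernel and under (M), the class of the extremum determines the class at every temperature. The two notions of universality of [3] therefore agree for these models.

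**Corollary 4.** *(a) Assume (H1), (H2), and that $C_N(x_N)/L_N(x_N)\to1$ whenever $x_N\to0$. Then the sequence is of class $\min(\beta,1)$.*

*(b) Let $d=1$ and $\lambda_0=0$. Suppose that $\lambda_k$ is non-increasing for $1\le k\le M/2$, and that $k\lambda_k/M\to1$ whenever $1\le k=o(M)$. Then the sequence is of class $\min(\beta,1)$ for the circular kernel.*

*(c) For every logarithmic kernel, every class $b\in[0,1]$ occurs at $\beta=\infty$.*

Part (b) is the conjecture of FLR for monotone spectra. Below, $c,c',\dots$ denote positive constants which may change from line to line.

## 3. From the lattice to the continuum

### 3.1 Convexity and decoupling

We use three classical facts.

- Marginals of log-concave functions and measures are log-concave (Prékopa [18]).
- Multiplying a Gaussian density on $\mathbb R$ by a log-concave function, and normalizing, does not increase the variance (Brascamp–Lieb [19]).
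- If $f$ is a convex function of a Gaussian vector and $\Phi$ is the normal distribution function, then $\Phi^{-1}(\mathbb P(f\le y))$ is concave in $y$ (Ehrhard [20]).

The Gumbel density is log-concave, so the vector $H_N$ has a log-concave law.

**Lemma 5.** *For large $N$ the values of $H_N$ are almost surely distinct, and $Y_N$ has a log-concave law.*

*Proof.* The points $x$ with $V_N(x)=V_N(0)$ almost surely form a subgroup. If it is not trivial, it contains a point with $|x|\ge1/3$, at which $C_N(x)=C_N(0)$. Since $C_N(0)\to\infty$, this contradicts (H2). By translation invariance, $Y_N$ has the law of $H_N(0)$ conditioned on the convex event that $H_N(x)\le H_N(0)$ for all $x$. ∎

A weakly convergent sequence of log-concave laws has uniformly exponential tails. Its means and variances therefore converge.

Let $\mathcal U$ be the space of upper semicontinuous functions $\eta:\mathbb T\to[-\infty,\infty)$, with the topology generated by the maps $\eta\mapsto\max(\eta+h)$ for test functions $h$. This is convergence of hypographs, and the sets $\{\max\eta\le c\}$ are compact [21]. We write $\eta(B)=\sup_B\eta$.

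Functions on $\Gamma_N$ are extended by $-\infty$. A configuration of points $(x_i,y_i)$ is identified with the function equal to $y_i$ at $x_i$ and to $-\infty$ elsewhere. Then (4) says that $H_N-m_N$ converges in law in $\mathcal U$ to the Cox process of intensity $\mu_b(dx)\,be^{-by}dy$.

**Lemma 6.** *Let $\eta^N$ be the sum of a Gaussian field on $\Gamma_N$ and an independent i.i.d. noise. Suppose that $\eta^N\to\eta$ in law, and that the Gaussian covariances between two disjoint open sets $O,O'$ tend to zero uniformly. Then the restrictions of $\eta$ to $O$ and $O'$ are independent.*

*Proof.* Let $\epsilon_N\to0$ bound the absolute values of these covariances, and let $\zeta$ be an independent standard Gaussian. Add $\sqrt{\epsilon_N}\zeta$ on $O$ and $\pm\sqrt{\epsilon_N}\zeta$ on $O'$. According to the sign, all cross covariances become non-negative or non-positive.

Let $e^h$ and $e^{h'}$ be supported in $O$ and $O'$. Slepian's lemma bounds the joint distribution function of the two modified maxima below, respectively above, by the product of its marginals. In the limit, $\max(\eta+h)$ and $\max(\eta+h')$ are independent. The events $\{\max(\eta+h)\le0\}$ form a $\pi$-system which generates the restriction to $O$, and likewise for $O'$. ∎

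### 3.2 A reference field

Let $\kappa$ be the convolution square of a smooth, non-negative, radially non-increasing function. We take $\kappa(0)=1$ and $\kappa(x)=0$ for $|x|\ge1/4$. Put $v=2d\ln2$. Let $X=(X_t(x))$ be the centred Gaussian field with independent increments in $t$ and spatial covariance

$$K_t(x)=v\int_0^t\kappa(2^sx)\,ds.\tag{6}$$

Let $\mathcal F_t$ be its filtration. The *depth* $D_t(x)=vt-X_t(x)$ is a Brownian motion with drift $v$ and variance $v$ per unit time.

The kernel $K=K_\infty$ has coefficients $2d|k|^{-d}\int_0^{|k|}r^{d-1}\hat\kappa(r)dr$, so it is logarithmic. Since $\hat\kappa\ge0$ is analytic, $\hat K_t(k)>0$ for all $k$ and $t>0$. In particular $X_1$ has full support in $C(\mathbb T)$.

On cubes of side $1/2$, $X$ is a Euclidean $\star$-scale invariant field. Writing $\mathcal M_{b,t}=e^{bX_t-b^2vt/2}dx$, we have the following published facts.

- **(F1)** For $|b|<1$, $\mathcal M_{b,t}$ converges almost surely to a non-zero atomless measure of finite mean. For $|b|\ge1$ it tends to zero [22]. The signed measure $D_t\mathcal M_{1,t}$ converges almost surely to a non-zero atomless positive measure [23, Theorem 4]. For $0<b\le1$ the non-zero limits are constant multiples of the chaos $\mu_b^X$ of Section 2.2, and their masses have moments of every order in $(0,1)$ [24].
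- **(F2)** Almost surely $\inf_{t,x}D_t(x)>-\infty$ [23, Proposition 19].
- **(F3)** For the Euclidean field, $\max_{[0,1]^d}X_t-vt+\frac32\ln t$ is tight as $t\to\infty$ [6].

Let $R$ be the field with Fourier modes $\big((\hat C/\hat K)^{1/2}-1\big)\hat X_\infty(k)$. By (1) it is continuous, and $X_\infty+R$ has covariance $C$. Hence $\mu_b$ exists and may be taken to be $e^{bR}\mu_b^X$. This is a simple case of the decompositions in [25].

**Lemma 7.** *There are $T_N\to\infty$ and stationary Gaussian fields $U_N$ on $\Gamma_N$, independent of $X$, such that $V_N'=X_{T_N}+U_N$ satisfies (H1) and (H2) with kernel $K$. One can realize $V_N$ so that $\max_{\Gamma_N}|V_N-V_N'-R|\to0$ in probability.*

*Proof.* Represent each $k$ modulo $N$ by a shortest vector, and put $\langle k\rangle=1+|k|$. The restriction of a kernel $f$ to $\Gamma_N$ has coefficients $f^{(N)}(k)=\sum_j\hat f(k+Nj)$. With $\Delta=K-C$, set

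$$e_{N,T}=\hat C_N+\Delta^{(N)}-K_T^{(N)}.$$

For fixed $T$ and $k$ this tends to $\hat K(k)-\hat K_T(k)\ge0$. Its negative part is at most $c_T\langle k\rangle^{-d-\delta}$. We may therefore choose $T_N\to\infty$ so slowly that

$$\max_k\langle k\rangle^{d+\delta/2}\,(e_{N,T_N}(k))_-\to0.$$

Give the modes of $U_N$ the variances $(e_{N,T_N})_+$. The covariance of $V_N'$ then has coefficients $\hat C_N'=\hat C_N+\Delta^{(N)}+(e_{N,T_N})_->0$. Thus $C_N'=C_N+\Delta+o(1)$ uniformly, which proves the first claim.

Define $V_N$ by multiplying the modes of $V_N'$ by $(\hat C_N/\hat C_N')^{1/2}$. The $k$-th mode of $V_N'$ is $\hat X_{T_N}(k)$ plus an orthogonal term of variance $\hat C_N'(k)-\hat K_{T_N}(k)\to0$. So each mode of $V_N-V_N'$ converges in $L^2$ to that of $R$. These modes have variances at most $|\hat C_N-\hat C_N'|\le c\langle k\rangle^{-d-\delta/2}$. By Dudley's bound, the expected supremum of the part with $|k|>n$ tends to zero as $n\to\infty$, uniformly in $N$. ∎

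### 3.3 The limiting landscape

The next statement is proved in Section 4.

**Proposition 8.** *Let $\eta$ be a random element of $\mathcal U$, coupled with $X$, such that $\max\eta>-\infty$ almost surely. Put $\eta_t=\eta-X_t$ and assume:*

- **(P1)** *The law of $(X,\eta)$ is translation invariant.*
- **(P2)** *The pair $(\eta_t,(X_s-X_t)_{s\ge t})$ is independent of $\mathcal F_t$.*
- **(P3)** *The restrictions of $\eta_t$ to two open sets at distance at least $2^{-t-1}$ are independent.*
- **(P4)** *There is a random maximizer $x^*$ of $\eta$ with $\operatorname{Var}X_t(x^*)\le vt$ for all $t$.*

*Then there are deterministic $b\in(0,1]$ and $c>0$ such that, for every test function,*

$$\mathbb P\big(\max(\eta+h)\le0\mid X\big)=\exp\Big(-c\int e^{bh}d\mu_b^X\Big).\tag{7}$$

*Proof of Theorem 1 when $\operatorname{Var}Y_N$ is bounded.* Put $\eta^N=V_N'+G_\cdot/\beta-\mathbb EY_N$, and let $x_N^*$ be its maximizer. By Lemma 7, $\max\eta^N$ is tight. Along a subsequence, $(X,\eta^N,x_N^*)$ converges in law to some $(X,\eta,x^*)$, in which $x^*$ maximizes $\eta$.

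Property (P1) follows from invariance under $\Gamma_N$. Property (P2) holds for $\eta^N$ as soon as $T_N\ge t$, and passes to the limit. The field $V_N'-X_t$ has covariance $C_N'-K_t$, which tends to zero uniformly on $|x|\ge2^{-t-1}$. So (P3) follows from Lemma 6.

For (P4), translation invariance shows that $X_t(x_N^*)$ has the law of $X_t(0)$ conditioned on the convex event $\{x_N^*=0\}$. By Prékopa's theorem, $\mathbb P(x_N^*=0\mid X_t(0)=u)$ is log-concave in $u$. The Brascamp–Lieb inequality gives $\operatorname{Var}X_t(x_N^*)\le vt$, and this bound survives the limit.

Proposition 8 now applies. Since $X$ does not depend on $N$, the convergence also holds jointly with its measurable function $R$. Hence $H_N-\mathbb EY_N\to\eta+R$. Formula (7), with $h+R$ in place of $h$, gives (4) once $c$ is absorbed into $m_N$.

Let $Y=b^{-1}(G+\ln\mu_b(\mathbb T))$ be the limit of $Y_N-m_N$. For $s>0$, (F1) and Hölder's inequality show that $\mathbb Ee^{sY}<\infty$ exactly when $s<b$. So $b$ is unique. If $\beta<\infty$, then by (3) the laws of $Y_N$, and hence of $Y$, have the convolution factor $G/\beta$. Thus $\mathbb Ee^{\beta Y}=\infty$ and $b\le\beta$. ∎

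## 4. From the landscape to multiplicative chaos

We prove Proposition 8. A *cube of generation $n$* is a closed dyadic cube of side $2^{-n}$.

### 4.1 An a priori tail bound

Let $p_n(y)=\mathbb P(\eta_n(Q)>y)$, where $Q$ is a cube of generation $n$.

**Lemma 9.** *For every $\alpha\in(0,1)$, $\sum_np_n(n^\alpha-vn)<\infty$.*

*Proof.* Put $r=\lceil n^{\alpha/2}\rceil$, and choose $y_0$ with $\mathbb P(\max\eta\le y_0)\ge3/4$. By (F2) applied to $-X$, we have $\mathbb P(\max\eta_r\le y_0+2vr)\ge1/2$ for large $n$. The torus contains $2^{d(r-1)}$ cubes of generation $r$ at mutual distance at least $2^{-r}$. So (P1) and (P3) give $p_r(y_0+2vr)\le c2^{-dr}$.

Now write $\eta_r=(X_n-X_r)+\eta_n$ on a cube $Q$ of generation $r$. By (F3) and scaling, the maximum of $X_n-X_r$ on $Q$ exceeds $v(n-r)-2\ln n$ with probability tending to one. By a Gaussian union bound, its gradient is at most $n2^n$ everywhere with probability tending to one. So with probability at least $1/2$ there is a subcube $Q'$ of side $2^{-n}/n$ on which $X_n-X_r\ge v(n-r)-3\ln n$.

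The field $\eta_n$ is independent of $Q'$, and by stationarity it exceeds $y$ on $Q'$ with probability at least $n^{-d}p_n(y)$. Therefore

$$p_n(y_0+3vr+3\ln n-vn)\le2n^dp_r(y_0+2vr)\le cn^d2^{-dr}.$$

For large $n$ the argument on the left is below $n^\alpha-vn$. ∎

### 4.2 A finite first moment

For $a>0$, let $\Pi_y^a$ be the counting measure of the set

$$\{x:\eta(x)>y,\ \inf_tD_t(x)>-a\}.$$

Let $\Pi_y$ be the counting measure of $\{\eta>y\}$.

**Lemma 10.** *For all $a$ and $y$, $\mathbb E\,\Pi_y^a(\mathbb T)<\infty$.*

*Proof.* For a cube $Q$ of generation $T$, let $x_Q$ be the lexicographically first maximizer of $\eta_T$ on $Q$. Define

$$E_Q=\Big\{\eta(x_Q)>y,\ \min_{s\le T}D_s(x_Q)>-a,\ D_T(x_Q)\ge T^{1/4}\Big\}.$$

We claim that for all large $T$,

$$\sum_Q\mathbb P(E_Q)\le c(a,y).\tag{8}$$

The idea is that, given $E_Q$, there is a fair chance that no other high point lies within a fixed distance of $Q$.

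Condition on the restriction of $\eta_T$ to $Q$. Then $x=x_Q$ is fixed, and by (P2) the field $(X_s)_{s\le T}$ keeps its law. Given also $D_T(x)$ and $E_Q$, the path $a+D_s(x)$ is a three-dimensional Bessel bridge which ends above $T^{1/4}$. By Lemma A.2 there is $s_0=s_0(a)$ such that the event

$$\mathcal G=\{D_s(x)\ge s^{1/20}\text{ for }s_0\le s\le T\}$$

satisfies $\mathbb P(E_Q\cap\mathcal G)\ge\frac12\mathbb P(E_Q)$. We now also condition on the path $(D_s(x))_{s\le T}$, and assume $E_Q\cap\mathcal G$.

Let $Q^j$ be the ancestor of $Q$ of generation $j$, and let $3Q^j$ be its union with its neighbours. The set $3Q^{j-1}\setminus3Q^j$ is covered by at most $6^d$ cubes $Q'$ of generation $j$, each at distance at least $2^{-j}$ from $Q$. For $x'\in Q'$ put $\kappa_s=\kappa(2^s(x'-x))$. As in [23, Lemma 16], write

$$X_j(x')=\int_0^j\kappa_s\,dX_s(x)+\tilde X_j(x'),\tag{9}$$

where $\tilde X_j$ is independent of the path at $x$. The field $\tilde X_j$ vanishes at $x$, and its increments have variance at most $c4^j|x'-x''|^2$. Its supremum on $Q'$ thus has Gaussian tails, uniformly in $j$.

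The function $\kappa_s$ is non-increasing, $\kappa_j=0$, and $\kappa_{j/2}\ge1/2$ for large $j$. Integration by parts gives, for large $j$,

$$\int_0^j\kappa_s\,dX_s(x)\le vj-\int_0^jD_s(x)\,|d\kappa_s|\le vj-\tfrac12(j/2)^{1/20}+a.$$

So for large $j$, the event $\eta(Q')>y$ forces $\sup_{Q'}\tilde X_j>j^{1/40}$ or $\eta_j(Q')>j^{1/40}-vj$.

On $Q'$, the field $\eta_j=(X_T-X_j)+\eta_T$ is independent of everything on which we have conditioned. This follows from (P2), (P3) and the support of $\kappa$. By Lemma 9, the conditional probability of $\eta(Q')>y$ is bounded by a summable sequence in $j$ which does not depend on $T$. Hence there is $j_0=j_0(a,y)$ such that

$$\mathbb P(E_Q)\le4\,\mathbb P\big(\eta(Q)>y,\ \eta\le y\text{ on }Q^{j_0}\setminus3Q\big).$$

Inside one cube of generation $j_0$, the last event can hold for at most $5^d$ cubes $Q$. Summing over $Q$ proves (8).

Finally, take a point $x$ counted by $\Pi_{y+c_0}^{a-c_0}$, where $c_0$ is the constant of Lemma A.1 and $a>c_0$. Let $Q$ be its cube of generation $T$. If $T$ is large and good for $x$ in the sense of that lemma, then $E_Q$ holds, because $\eta_T(x_Q)\ge\eta_T(x)$ and the paths at $x$ and $x_Q$ differ by at most $c_0$. At least half of the integers in $(n,2n]$ are good for $x$, and distinct points eventually lie in distinct cubes. Thus

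$$\Pi_{y+c_0}^{a-c_0}(\mathbb T)\le\liminf_{n\to\infty}\frac2n\sum_{T=n+1}^{2n}\sum_Q\mathbf 1_{E_Q}.$$

Fatou's lemma and (8) conclude the proof. ∎

By (F2), the set $\{\eta>y\}$ is now almost surely finite for every $y$.

### 4.3 A heat equation for the intensity

Define

$$w_t(y,z)=\mathbb E\,\#\Big\{x:\eta_t(x)>y,\ \inf_{s\ge t}\big(D_s(x)-D_t(x)\big)>-z\Big\},$$

and $u_\lambda(t,z)=w_t(\lambda-vt+z,z)$. By (P2), and by averaging over translations using (P1),

$$\mathbb E[\Pi_y^a(dx)\mid\mathcal F_t]=\mathbf 1\Big\{\min_{s\le t}D_s(x)>-a\Big\}\,u_{y-a}\big(t,a+D_t(x)\big)\,dx.\tag{10}$$

By Lemma 10, the density in (10) is an integrable martingale. So $u_\lambda$ is space-time harmonic for Brownian motion with drift $v$, killed at $0$.

Remove the drift by Girsanov's theorem. Then $f(t,z)=z^{-1}e^{z-vt/2}u_\lambda(t,z)$ is space-time harmonic for the three-dimensional Bessel process. After a change on a null set of $z$ for each $t$, the function $f(t,|\xi|)$ is a non-negative solution of $\partial_tf+\frac v2\Delta_\xi f=0$ on $(0,\infty)\times\mathbb R^3$.

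Every non-negative solution of this equation is a mixture of the exponentials $e^{\theta\cdot\xi-v|\theta|^2t/2}$, $\theta\in\mathbb R^3$ (Widder's representation; see [26]). Averaging over rotations gives a measure $\rho_\lambda$ on $[0,\infty)$ such that

$$u_\lambda(t,z)=\int e^{-z+v(1-\theta^2)t/2}\,\frac{\sinh\theta z}{\theta}\,\rho_\lambda(d\theta),\tag{11}$$

where $\sinh(\theta z)/\theta=z$ at $\theta=0$.

Consider the mean measure of the paths $a+D_\cdot(x)$ of the points of $\Pi_y^a$. By (10) and (11), it is a mixture of diffusions with drift $v\theta\coth\theta z$. The mixing measure is $e^{-a}\theta^{-1}\sinh(\theta a)\,\rho_{y-a}(d\theta)$. For each such diffusion, $D_t/(vt)\to\theta$. Hence every point of $\{\eta>-\infty\}$ has a *thickness* $\lim X_t(x)/(vt)=1-\theta\le1$.

### 4.4 Only one thickness occurs

By (P4), the thickness of $x^*$ is a deterministic number $b\le1$.

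Suppose that with positive probability some point $x$ has a different thickness. Such a point can be chosen as a function of $\eta_1$ and $(X_s-X_1)_{s\ge1}$. The level sets $\{\eta_1>y\}$ are finite. So there is a non-empty open set of $f\in C(\mathbb T)$ for which $x$ is the only maximizer of $\eta_1+f$. Since $X_1$ is independent of these data and has full support, $x=x^*$ with positive probability. This is a contradiction. Therefore $\rho_\lambda=c(\lambda)\delta_{1-b}$.

On the event $\Omega_a=\{\inf_{t,x}D_t(x)>-a\}$, the right side of (10) equals $c(y-a)$ times

$$\frac{e^{-ba}\mathcal M_{b,t}-e^{-(2-b)a}\mathcal M_{2-b,t}}{2(1-b)}\quad(b<1),\qquad e^{-a}(a+D_t)\mathcal M_{1,t}\quad(b=1).$$

Let $t\to\infty$ and use (F1). If $b\le-1$ the limit vanishes, which contradicts $\max\eta>-\infty$. Otherwise, on $\Omega_a$, the measure $\mathbb E[\Pi_y\mid X]$ is $c(y-a)e^{-ba}$ times a fixed multiple of the chaos of parameter $b$.

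This measure does not depend on $a$, and $\mathbb P(\Omega_a)\to1$. Hence $c(\lambda)e^{b\lambda}$ is constant, and $\mathbb E[\Pi_y\mid X]$ is proportional to $e^{-by}$. It tends to zero as $y\to\infty$, so $b>0$. We have shown that

$$\mathbb E[\Pi_y(dx)\mid X]=c\,e^{-by}\mu_b^X(dx).$$

It remains to deduce (7). By (P2) and (P3), the restrictions of $\eta$ to open sets at positive distance are independent given $\mathcal F_t$ for large $t$, and hence given $X$. By (10) at $t=0$, no point lies on the boundary of a dyadic cube. Approximating from inside, we see that the cubes of one generation are conditionally independent.

The left side of (7) is thus $\prod_Q(1-q_Q)$, where $q_Q$ is the conditional probability that $\eta+h>0$ somewhere in $Q$. As the generation grows, $\sum_Qq_Q$ increases to the conditional mean number of such points, which is $c\int e^{bh}d\mu_b^X$. Also $\max_Qq_Q\to0$, because $\mu_b^X$ has no atoms. This proves Proposition 8. ∎

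## 5. Large fluctuations: the Gumbel class

To finish the proof of Theorem 1, suppose that $\sigma_N^2=\operatorname{Var}Y_N\to\infty$. Along a subsequence, $\eta^N=(H_N-\mathbb EY_N)/\sigma_N$ converges to a stationary $\eta$. By Lemma 5, $\max\eta$ has variance one and a continuous distribution function $F=e^{-\tau}$. By (H2) and Lemma 6, the restrictions of $\eta$ to open sets at positive distance are independent.

Let $y>y_-=\inf\{F>0\}$. If $\eta$ exceeds $y$ on a given coordinate hyperplane with probability $q$, then $(1-q)^n\ge F(y)$ for all $n$, so $q=0$. Hence the exceedances of $y$ in the dyadic cubes of one generation are independent, and

$$\lim_N\mathbb P(\eta^N(Q)\le y)=\mathbb P(\eta(Q)\le y)=e^{-|Q|\tau(y)}.\tag{12}$$

We show that $\tau$ is both log-concave and log-convex.

By Prékopa's theorem, the function

$$\pi_j^N(y)=M\,\mathbb P\big(\eta^N(0)>y,\ \eta^N(x)\le\eta^N(0)\text{ for }|x|_\infty\le2^{-j}\big)$$

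is log-concave. It is the mean number of local maxima above $y$ at range $2^{-j}$. Partition the torus into half-open dyadic cubes of side $2^{-j}$. The number of these local maxima is at most the number of cubes containing an exceedance. It is at least the number of such cubes whose neighbours contain none.

By (12), both bounds have means tending to $\tau(y)$ when $N\to\infty$ and then $j\to\infty$. So $\tau$ is log-concave on $(y_-,\infty)$. It cannot then blow up at a finite point, so $y_-=-\infty$.

Ehrhard's inequality, applied to maxima of many independent Gaussians, shows that $\Phi^{-1}(\exp(-e^{-y}))$ is concave. Thus a Gumbel variable is a convex function of a Gaussian variable, and $\eta^N(Q)$ is a convex function of a Gaussian vector. By Ehrhard's inequality and (12), $\Phi^{-1}(e^{-\epsilon\tau(y)})$ is concave for $\epsilon=2^{-dj}$. In particular $\tau>0$ everywhere.

With $\ell_\epsilon=\Phi^{-1}(e^{-\epsilon})$ we have, as $\epsilon\to0$,

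$$\Phi^{-1}(e^{-\epsilon\tau})=\ell_\epsilon-\frac{\ln\tau+o(1)}{\ell_\epsilon}.$$

Hence $\ln\tau$ is convex, and therefore affine. Formula (12) and independence show that the subsequence is of class $0$. Conversely, class $0$ forces $\operatorname{Var}Y_N\to\infty$, while in a class $b>0$ the variance is bounded by Lemma 5. Theorem 1 is proved. ∎

## 6. Basins of attraction

Pass to a subsequence which is of some class $b$ and along which $\beta_c(N)\to\beta_c\in[0,1]$. We shall prove that $b=\min(\beta,\beta_c)$. Theorem 3 follows, because by Lemma 5 the constants $m_N$ and $s_N$ can be fixed for the whole sequence through the mean and variance of $Y_N$.

### 6.1 Upper bound

We know that $b\le\min(\beta,1)$. Assume $b>0$ and $\beta_c<1$; we show that $b\le\beta_c$.

Let $x_N$ attain the maximum in (5). By (H2), $x_N\to0$, so $t=-\ln\max(|x_N|,1/N)\to\infty$. Let $\varphi$ be the uniform law on a largest lattice cube of diameter at most $|x_N|$. Let $\bar V$ be an independent copy of $V_N*\varphi$, let $\bar\sigma^2$ be its variance, and put $W=\bar V/\bar\sigma$. By (M),

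$$\bar\sigma^2\ge(1-o(1))\,2dt/\beta_c(N)^2.$$

By (H2), the covariance of $W$ tends to zero at macroscopic distances.

Conditions (M) and (H2) bound $C_N$ from below, so $|C_N|\le c\beta_c(N)^{-2}L_N$. Moreover $L_N*\varphi\le ct$, and two translates of $\varphi$ differ by at most $ce^t|x-x'|$ in $\ell^1$. It follows that $\operatorname{Var}(W(x)-W(x'))\le ce^t|x-x'|$. Dudley's bound on cubes of side $e^{-t}$, Gaussian concentration and a union bound give $\mathbb E\max W\le\sqrt{2dt}+c$.

We estimate the mean of $\Theta_N=\max(H_N+W)-\max H_N$ in two ways. Since $|\hat\varphi|\le1$, the field $V_N$ is in law the sum of a copy of $\bar V$ and an independent field. Adding $W$ amounts in law to multiplying that copy by $(1+\bar\sigma^{-2})^{1/2}$. Hence

$$\mathbb E\Theta_N\le\frac{\mathbb E\max\bar V}{2\bar\sigma^2}\le\frac{\beta_c}2+o(1).$$

On the other hand, take finitely many disjoint closed cubes. The values of $W$ at the maximizers of $H_N$ in these cubes become independent standard Gaussians, independent of $H_N$. Let the cubes become small and exhaust the torus. We obtain $\liminf\mathbb P(\Theta_N>u)\ge\mathbb P(\Theta>u)$ for all $u$, where

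$$\Theta=\max_i(y_i+\zeta_i)-\max_iy_i.$$

Here the $y_i$ are the heights of the limiting Cox process, and the $\zeta_i$ are independent standard Gaussians.

Adding the $\zeta_i$ multiplies the intensity by $e^{b^2/2}$, which is a shift by $b/2$. So $\mathbb E\Theta=b/2$. Also $\Theta_N$ is at least the value of $W$ at the maximizer of $H_N$, so its negative part is uniformly integrable. Thus $\liminf\mathbb E\Theta_N\ge b/2$, and $b\le\beta_c$.

### 6.2 Lower bound

We show that an exponent which is too small would persist down to the lattice scale, where it can be tested on a single site.

**Lemma 11.** *Let $0<b<b_1$. Consider circulant models which satisfy (M) and $C_N\le L_N/b_1^2$, at inverse temperatures $\beta_N\in[b_1,\infty]$. Then $\eta^N=H_N-m_N$ cannot converge in law to a Cox process of intensity $\mu(dx)\,be^{-by}dy$ with $\mu$ atomless and $0<\mathbb E\mu(\mathbb T)<\infty$.*

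This lemma completes the proof of Theorem 3. If $0<b<\min(\beta,\beta_c)$, apply it with $b_1$ between these two numbers; here $b<1$, so $\mathbb E\mu_b(\mathbb T)<\infty$. If $b=0<\beta_c$, apply it to $H_N/s_N$, with exponents $1$ and $2$ and with $\mu=dx$.

*Proof.* Suppose that the convergence holds, and fix $b'\in(b,b_1)$. The constants below do not depend on $n$ or $N$.

*Step 1: a log-concave tail at each scale.* Let $r=e^{-n}$, let $\xi$ be uniform on $\mathbb T$, and set $S=\max_x(\eta^N(x)-|x-\xi|^2/r^2)$. Define

$$q_n(y)=r^{-d}\,\mathbb P(S>y)=r^{-d}\,\mathbb E\operatorname{Vol}\bigcup_xB\Big(x,r\sqrt{(\eta^N(x)-y)_+}\Big).\tag{13}$$

Extend $\eta^N$ periodically to $N^{-1}\mathbb Z^d$, and translate the maximizer in $S$ to the origin. This gives

$$\mathbb P(S>y)=M\int_{\mathbb R^d}\mathbb P\Big(\eta^N(0)-\frac{|\xi|^2}{r^2}>y,\ \ \eta^N(x)-\eta^N(0)\le\frac{|x|^2-2x\cdot\xi}{r^2}\ \text{for all }x\Big)d\xi.$$

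The conditions define a convex set of triples $(\eta^N,\xi,y)$. By Prékopa's theorem, $q_n$ is log-concave.

Let $N\to\infty$ and then $n\to\infty$ in (13). The balls around the finitely many limiting points become disjoint. By dominated convergence, $q_n(y)\to qe^{-by}$ for some $q\in(0,\infty)$.

Put $b_n=\ln(q_n(0)/q_n(1))$. Let $I_n$ be the statement that $q_n(0)\in[q/2,2q]$ and $b_n\in[b/2,b']$. Assume $I_n$, with $n$ large and $n\le\ln N$. Log-concavity and monotonicity give $q_n(y)\le ce^{-b_ny}$ for all real $y$.

The law of $S$ is unchanged if $\xi$ is uniform on a single lattice cell. Hence every $B\subset\Gamma_N$ of diameter at most $r$ satisfies

$$\mathbb P(\eta^N(B)>y)\le c\,e^{-dn-b_ny}\qquad(y\in\mathbb R).\tag{14}$$

*Step 2: pairs.* Let $\varrho=rn^{-d-1}/3$. Let $B_1,B_2\subset\Gamma_N$ have diameters at most $\varrho$ and mutual distance at least $\varrho$. We claim that

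$$\mathbb P\big(\eta^N(B_1)>0,\ \eta^N(B_2)>0\big)\le c\,e^{-(d+c')n}.\tag{15}$$

The proof uses fractional moments, in the spirit of Kahane and Peyrière [27]. Let $\chi$ be the positive part of the largest covariance between $B_1$ and $B_2$. Then $\chi\le(2dn+O(\ln n))/b_1^2$. Fix $\epsilon>0$. By (M) and positive definiteness, for large $n$ every probability $\nu$ on $B_i$ satisfies $\langle\nu,C_N\nu\rangle\ge\chi-\epsilon n$.

For $0<s<b_n$ put $\Lambda_i(s)=\ln\mathbb Ee^{s\eta^N(B_i)}$. We have three estimates.

1. By (14), $\Lambda_i(\theta b_n)\le-\theta dn+c_\theta$ for $0<\theta<1$.

2. The function $\Lambda_i(s)/s-s(\chi-\epsilon n)/2$ is non-decreasing. Indeed, $s\Lambda_i'-\Lambda_i$ is the relative entropy of the law tilted by $e^{s\eta^N(B_i)}$. Write $V_N$ as a linear image of a standard Gaussian vector. The entropy is at least half the squared norm of the tilted mean of that vector. By Gaussian integration by parts, this is $\frac12s^2\langle\nu,C_N\nu\rangle$, where $\nu$ is the tilted law of the maximizer in $B_i$.

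3. One has $\ln\mathbb Ee^{s(\eta^N(B_1)+\eta^N(B_2))}\le\Lambda_1(s)+\Lambda_2(s)+s^2\chi$. To see this, add $\sqrt\chi\,\zeta$ on $B_1$ and $-\sqrt\chi\,\zeta$ on $B_2$, with $\zeta$ an independent standard Gaussian. The sum of the two maxima is unchanged, and the cross covariances become non-positive. Slepian's lemma then bounds the expectation by the product of expectations.

Take $1/2<\theta<\theta_1<1$. Use the first estimate at $\theta_1b_n$, the second between $\theta b_n$ and $\theta_1b_n$, and the third at $\theta b_n$. The logarithm of the probability in (15) is then at most

$$-2\theta dn+\theta(2\theta-\theta_1)b_n^2\chi+c\epsilon n+c.$$

Put $\gamma=(b'/b_1)^2<1$, so that $b_n^2\chi\le2\gamma dn+o(n)$. At $\theta_1=1$ and $\epsilon=0$, the coefficient of $dn$ is at most $-1-(2\theta-1)(1-2\theta\gamma)$. Choose $\theta$ slightly above $1/2$, then $\theta_1$ close to $1$, then $\epsilon$ small. This proves (15).

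*Step 3: passing to the next scale.* We claim that $I_n$ implies

$$|q_{n+1}(y)-q_n(y)|\le cn^{-2}\qquad(y=0,1).\tag{16}$$

Compare the normalized volumes in (13) at the scales $r$ and $r/e$. Only the points of $\mathcal E=\{\eta^N>0\}$ contribute.

First discard the points with $\eta^N>n^2$. Cover the grid by $cr^{-d}$ sets of diameter at most $r$ and use (14). The discarded points contribute at most $ce^{-c'n^2}$ to either mean. The remaining balls have radii at most $nr$.

Next discard each $x\in\mathcal E$ for which some $x'\in\mathcal E$ satisfies $3\varrho<|x-x'|\le4nr$. Cover the grid by $c\varrho^{-d}$ boxes of diameter at most $\varrho$. There are at most $e^{dn}n^c$ relevant pairs of boxes. By (15), these points contribute at most $n^ce^{-c'n}$.

The points that are left form clusters of diameter at most $3\varrho$, at mutual distance more than $4nr$. Balls from different clusters are disjoint. Let $\rho\le n$ be the largest value of $\sqrt{(\eta^N-y)_+}$ in a cluster. At either scale, the normalized volume of that cluster lies between the volumes of the balls of radii $\rho$ and $\rho+en^{-d-1}$. These differ by at most $cn^{-2}$. By (14), the mean number of clusters is bounded. This proves (16).

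Choose $n_0$ large, and then $N$ large. By Step 1, $q_{n_0}(0)$ and $q_{n_0}(1)$ are as close as we wish to $q$ and $qe^{-b}$. By (16) and induction, $I_n$ holds for all $n_0\le n\le\ln N$.

*Step 4: the lattice scale.* Take $n=\lfloor\ln N\rfloor$, put $\sigma^2=C_N(0)\le(2\ln M+c)/b_1^2$, and fix $s\in(b',b_1)$. Bounding the union in (13) by a sum gives $q/2\le cM\,\mathbb Ee^{s\eta^N(0)}$. Since $\beta_N\ge b_1>s$, this yields

$$m_N\le\frac{\ln M}s+\frac{s\sigma^2}2+c.$$

On the other hand, $\mathbb P(H_N(0)>b_n\sigma^2)\ge c(1+\sigma)^{-1}e^{-b_n^2\sigma^2/2}$. Comparison with (14) for $B=\{0\}$ gives

$$m_N\ge\frac{\ln M}{b_n}+\frac{b_n\sigma^2}2-c\ln\ln M.$$

Subtracting, we find

$$(s-b_n)\Big(\frac{\ln M}{sb_n}-\frac{\sigma^2}2\Big)\le c\ln\ln M.$$

The left side is at least $c'\ln M$, because $b_n\le b'<s<b_1$. This is a contradiction. ∎

## 7. The circular ensemble and other models

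### 7.1 The circle

For the circular kernel and $0<b\le1$, Remy's theorem [4] states that $\ln\mu_b(\mathbb T)$ has the law of $b^2G'$ plus a constant. The limit of $Y_N-m_N$ in class $b$ is therefore $G/b+bG'$, up to a shift. Its variance is $\frac{\pi^2}6(b^2+b^{-2})$, which is strictly decreasing on $(0,1]$. Variances converge by Lemma 5. Corollary 2 now follows from Theorem 1 and the convergence of types theorem. ∎

### 7.2 Other periodic models

We prove Corollary 4.

(a) For each $\epsilon>0$ there is $r>0$ such that $|C_N/L_N-1|\le\epsilon$ on $|x|\le r$ for large $N$. Together with (H2), this gives (M) and $\beta_c(N)\to1$. Apply Theorem 3.

(b) Put $a_k=\lambda_k/M$. Condition (H1) is immediate. The assumptions give $a_k\le c/k$ for $1\le k\le M/2$. By Abel summation, the modes with $|k|>n$ contribute at most $c/(n|x|)$ to $C_N(x)$, which proves (H2). Now take $n=\lfloor\min(1/|x|,M/3)\rfloor$. As $x\to0$ and $M\to\infty$,

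$$C_N(x)=2\sum_{k=1}^na_k+O(1)=(2+o(1))\ln n.$$

So part (a) applies.

(c) Take $\hat C_N(k)=\hat C(k)\psi(k/N)$, where $\psi\ge0$ is smooth, even, supported in $(-\frac12,\frac12)^d$, and $\psi(0)=1$. Then (H1) and (H2) hold, and $C_N=L_N+O(1)$. Add $W_N\ge0$ to the diagonal, with $W_N=o(M)$. The resulting matrices satisfy (H1), (H2) and (M), and

$$\beta_c(N)^{-2}\sim1+\frac{W_N}{2\ln M}.$$

By Theorem 3 every $b\in[0,1]$ occurs. ∎

Part (b) covers the sharp model and the long range model of [3]. The computation in (c) also applies to the FB matrix with diagonal $2\ln M+W$, where $0\le W=o(M)$. Its extremum has the FB limit exactly when $W=o(\ln M)$.

## 8. Conclusion

For circulant matrices satisfying (H1) and (H2), the small scales affect the limit only through the normalizing constants and one number $b\in[0,1]$. Under (M), this number is the limit of $\min(\beta,\beta_c(N))$.

The result also bears on the relation between duality and freezing raised in [3]. On the circle, the law of $G/b+bG'$ is invariant under $b\to1/b$. The self-dual point is the largest possible $b$, and it gives the smallest possible variance. Freezing itself does not need that point: the models in Corollary 4(c) freeze at any prescribed $\beta_c\in(0,1)$.

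Two questions remain open here. Without (M) we know the list of classes, but not their basins. Without translation invariance the small scales can act differently in different regions, as in [11, Example 1.7], so further parameters must enter the classification.

## Appendix A. Two estimates on the reference field

Let $Q_T(x)$ be the closure of the half-open dyadic cube of generation $T$ which contains $x$. Put $o_T(x)=\sup_{s\le T}\operatorname{osc}_{Q_T(x)}X_s$.

**Lemma A.1.** *There is a constant $c_0$ with the following property. Call an integer $T$ good for $x$ if $o_T(x)\le c_0$ and $D_T(x)\ge2T^{1/4}$. Almost surely, for all large $n$ and all $x\in\mathbb T$, at least $n/2$ integers in $(n,2n]$ are good for $x$.*

*Proof.* Define

$$\xi_j(x)=2^{-j}\sup_{j-1\le s\le j}\ \sup_{Q_j(x)}|\nabla(X_s-X_{j-1})|.$$

For fixed $x$ these variables are independent, and $\sup_j\mathbb Ee^{\xi_j}<\infty$. Take a union bound over the cubes of generation $2n$. By the Borel–Cantelli lemma, $\sum_{j\le2n}\xi_j(x)\le cn$ for all $x$ and all large $n$.

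Since $o_T\le\sqrt d\sum_{j\le T}2^{j-T}\xi_j$, we get $\sum_{T\le2n}o_T(x)\le cn$. So for $c_0$ large, at most $n/4$ of these terms exceed $c_0$. We also get $|\nabla X_s|\le cn2^T$ everywhere, for $s\le T\le2n$.

Suppose that $D_j(x)<2j^{1/4}$ for more than $n/4$ integers $j\in(n,2n]$, and let $T$ be the last of them. Move $x$ to the nearest point $x'$ of the lattice of mesh $2^{-T}n^{-2}$. For large $n$, the gradient bound and (F2) give $|D_j(x')|\le4n^{1/4}$ at all these times, including $T$.

Under the law tilted by $e^{X_T(x')-vT/2}$, the depth at $x'$ has no drift. The probability of the event just described is therefore at most $2^{-dT}e^{4n^{1/4}}P_n$. Here $P_n$ is the probability that a centred Gaussian walk visits $[-4n^{1/4},4n^{1/4}]$ at least $n/4$ times in $2n$ steps.

Cut time into blocks of length $\ell=\lceil c_1\sqrt n\rceil$. From any starting point, the mean number of visits in a block is at most $cn^{1/4}\sqrt\ell$. This is at most $\ell/100$ if $c_1$ is large. Azuma's inequality gives $P_n\le e^{-c\sqrt n}$.

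Summing over $x'$ and $T$ yields the summable bound $n^{2d+1}e^{4n^{1/4}-c\sqrt n}$. The Borel–Cantelli lemma finishes the proof. ∎

**Lemma A.2.** *For $a>0$ there is $s_0$ such that, for all large integers $T$, a three-dimensional Bessel bridge of length $T$ and variance $v$ per unit time, from $a$ to any $z\ge T^{1/4}$, stays above $a+s^{1/20}$ on $[s_0,T]$ with probability at least $1/2$.*

*Proof.* Bessel bridges are stochastically increasing in their endpoints. So we may take the bridge from $0$ to $z=T^{1/4}$, which is the modulus of a Brownian bridge in $\mathbb R^3$.

We bound the probability of a violation during $[j,j+1]$ using the Gaussian density at time $j$ and the Gaussian tail of the oscillation on that interval. For large $j\le T/2$ it is at most $cj^{3/20-3/2}$, which is summable. For $j=T-i>T/2$ it is at most

$$cT^{3/20}i^{-3/2}e^{-c'z^2/i}+ce^{-c'T^{1/10}}.$$

The sum of these terms over $i\ge1$ is $O(T^{3/20}/z)=O(T^{-1/10})$. Take $s_0$ and $T$ large. ∎
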